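\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Greedy Maximization of Complement Submodular Information:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complement Submodular Information (CSI) scores a subset by the information it shares with the rest of the data. Iyer (2026) states that greedy selection of $k$ elements attains at least $(1-1/e)\OPT-k\epsilon/e$, where $\epsilon$ measures the failure of monotonicity on sets of size at most $k$. We show that this statement is false as printed, even when $\epsilon$ is replaced by its upper bound in terms of restricted curvature.

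With the hypothesis imposed up to size $2k$, we prove exactly the stated inequality. The proof is self-contained and consists of one recurrence and the sum of two inequalities. The range $2k$ cannot be reduced to $\gamma k$ for any constant $\gamma<2$. We also determine what the original hypotheses give. Approximate monotonicity up to size $k$ gives the sharp factor $1/2$. Restricted curvature up to size $k$ keeps the factor $1-1/e$, but the asymptotically sharp coefficient of $k\epsilon$ is about $0.460$ instead of $1/e$.
\end{abstract}

\section{Introduction}

Submodular functions are a standard model of coverage and diversity in data selection, largely because the greedy algorithm maximizes a monotone one to within a factor $1-1/e$ under a cardinality constraint~\cite{nwf}. For tasks in which the unselected data also matter, Iyer~\cite{iyer} proposed the CSI objective
\[
g(A)=I_f(A;V\setminus A)=f(A)+f(V\setminus A)-f(V).
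\]
This function is generally not monotone. The main theorem of that paper~\cite[Theorem~2]{iyer} asserts that the greedy set $A_k$ and an optimal set $A^\star$ of size at most $k$ nevertheless satisfy
\begin{equation}\label{eq:main}
g(A_k)\ \ge\ \Bigl(1-\frac1e\Bigr)g(A^\star)-\frac{k\epsilon}{e},
\end{equation}
provided that adding an element to a set of size less than $k$ never lowers $g$ by more than $\epsilon$.

The argument in~\cite{iyer} applies the theorem of~\cite{nwf} to $g(A)+\epsilon|A|$, and it has two gaps. First, the classical analysis uses monotonicity on the union of $A^\star$ with a greedy set, and this union can have $2k-1$ elements. Second, the last step uses $|A^\star|\le k$ where it needs $|A^\star|\ge k$. The first gap cannot be closed, because the statement has counterexamples. We therefore do not prove the theorem as printed. We extend the range of its hypothesis from $k$ to $2k$ and change nothing else. The second gap is then closed by the symmetry of $g$.

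The closest earlier result is due to Krause, Singh and Guestrin~\cite{ksg}. For Gaussian mutual information that is approximately monotone up to size $2k$, they adapt the recurrence of~\cite{nwf} to obtain $(1-1/e)(\OPT-k\epsilon)$. When all greedy gains are nonnegative, our proof is that recurrence with Iyer's shift built in, and we claim no novelty for it. What we add is a two-line treatment of negative gains, which makes any assumption on $|A^\star|$ and any stopping rule unnecessary. It uses an inequality for symmetric functions found in Wan et al.~\cite[proof of Lemma~1]{wan}, who follow Feldman~\cite{feldman}. Those works, like that of Chen and Kuhnle~\cite{ck}, obtain multiplicative guarantees for algorithms that may discard earlier choices. Here the algorithm is plain greedy.

Our contributions are as follows.
\begin{itemize}
\item We give a short proof of~\eqref{eq:main} under approximate monotonicity up to size $2k$, using no outside theorem (Theorem~\ref{thm:main}).
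\item We refute both printed forms of the guarantee and show that the range $2k$ is asymptotically necessary (Proposition~\ref{prop:small} and Theorem~\ref{thm:lower}).
\item We prove guarantees with sharp leading constants under the original hypotheses (Theorem~\ref{thm:original}).
\end{itemize}

\section{Preliminaries}

Let $V$ be a finite set and let $1\le k\le|V|$. We write $X+v$ for $X\cup\{v\}$, $X-v$ for $X\setminus\{v\}$, and $f(T\mid X)$ for $f(T\cup X)-f(X)$, and we omit braces around singletons. Throughout, $f:2^V\to\mathbb R$ is \emph{normalized}, \emph{monotone} and \emph{submodular}. That is, $f(\emptyset)=0$ and $f(v\mid X)\ge f(v\mid Y)\ge0$ whenever $X\subseteq Y$ and $v\notin Y$.

The \emph{restricted curvature} $\kappa_m(f)$ is the least $\kappa\ge0$ such that $f(v\mid X)\ge(1-\kappa)f(v)$ for all $|X|<m$ and $v\notin X$. No separate definition is displayed in~\cite{iyer}, but this is the property invoked as the definition in the proof of its Theorem~1. For $m\ge|V|$ it gives the total curvature of~\cite{cc}. We put $\epsilon_m(f)=\kappa_m(f)\max_{v}f(v)$, so that
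\begin{equation}\label{eq:curv}
f(v\mid X)\ge f(v)-\epsilon_m(f)\qquad(|X|<m,\ v\notin X).
\end{equation}

\section{Complement Submodular Information Measures}

\subsection{Definition}

The CSI objective of $f$ is $g(A)=f(A)+f(V\setminus A)-f(V)$. Its marginal gains are
\begin{equation}\label{eq:gain}
g(v\mid X)=f(v\mid X)-f\bigl(v\mid V\setminus(X+v)\bigr)\qquad(v\notin X).
\end{equation}

\subsection{Properties}

We need only the following standard facts, which are verified in Appendix~A.

\begin{proposition}\label{prop:basic}
The function $g$ is normalized, nonnegative, symmetric and submodular. For all $X,S\subseteq V$,
\begin{align}
g(X\cup S)&\le g(S)+\sum_{v\in X\setminus S}g(v\mid S),\label{eq:sub}\\
g(X)&\le g(X\cup S)+g(S\setminus X).\label{eq:sym}
\end{align}
\end{proposition}

\section{Optimization}

\subsection{Greedy Optimization}

Let $A^\star$ maximize $g$ over sets of size at most $k$, and let $\OPT=g(A^\star)$. The greedy algorithm starts from $A_0=\emptyset$. For $i=1,\dots,k$ it picks $a_i\notin A_{i-1}$ with the largest gain $\delta_i=g(a_i\mid A_{i-1})$ and sets $A_i=A_{i-1}+a_i$. By submodularity, $\delta_1\ge\dots\ge\delta_k$.

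As in~\cite{iyer}, the algorithm makes all $k$ steps, even if some gains are negative. Stopping before the first negative gain can only increase the final value, so our guarantees cover that variant too. So do our counterexamples, in which all greedy gains are positive.

\subsection{Approximate Monotonicity}

\begin{definition}
Let $\epsilon\ge0$. The function $g$ is \emph{$\epsilon$-approximately monotone up to size $m$} if $g(v\mid X)\ge-\epsilon$ for all $|X|<m$ and $v\notin X$. Equivalently,
\begin{equation}\label{eq:mono}
g(X)\le g(Y)+\epsilon|Y\setminus X|\qquad(X\subseteq Y,\ |Y|\le m).
\end{equation}
\end{definition}

Definition~1 of~\cite{iyer} is the case $m=k$. The first theorem of~\cite{iyer} is correct, and we include it for completeness.

\begin{theorem}[Iyer]\label{thm:curv}
For every $m\ge1$, the function $g$ is $\epsilon_m(f)$-approximately monotone up to size $m$.
\end{theorem}

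The next statement is the corrected main theorem.

\begin{theorem}\label{thm:main}
If $g$ is $\epsilon$-approximately monotone up to size $2k$, then
\[
g(A_k)\ge\Bigl(1-\frac1e\Bigr)\OPT-\frac{k\epsilon}{e}.
\]
\end{theorem}

Both theorems are proved in Appendix~A, independently of the other appendices. Together they give
\[
I_f(A_k;V\setminus A_k)\ge\Bigl(1-\frac1e\Bigr)I_f(A^\star;V\setminus A^\star)-\frac ke\,\kappa_{2k}(f)\max_v f(v).
\]
In particular, the curvature bound of~\cite{iyer} holds if its curvature is taken to be the total curvature.

\subsection{Necessity of the Correction}

Under the printed hypothesis, inequality~\eqref{eq:main} fails even when $\epsilon=0$. No change to the coefficient of $\epsilon$ can therefore repair it.

\begin{proposition}\label{prop:small}
Let $k=2$. For every integer $N\ge1$ there is a weighted Set Cover function $f$ such that $g$ is $0$-approximately monotone up to size $k$, $\OPT\ge4N$, and every greedy run has value $2N+2$.
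\end{proposition}

For $N=4$ the greedy value is $10$, while~\eqref{eq:main} requires at least $16(1-1/e)>10.1$.

The weaker claim in~\cite{iyer}, with $\epsilon=\epsilon_k(f)$, fails as well. For $\gamma\in[1,2]$ and $x\in[0,1]$ define
\[
\phi_\gamma(x)=\min\Bigl\{1,\ \int_0^x\frac{dt}{\min\{1,\gamma-t\}}\Bigr\},
\qquad
c_\gamma=\int_0^1e^{x-1}\phi_\gamma(x)\,dx.
\]
We have $\phi_\gamma(x)\ge x=\phi_2(x)$, with strict inequality for $\gamma-1<x<1$. Hence $c_2=1/e$, and $c_\gamma>1/e$ for $\gamma<2$. Integration by parts gives
\[
c_1=\int_{1/e}^1\frac{1-e^{-u}}{u}\,du\approx0.460.
\]

\begin{theorem}\label{thm:lower}
Let $\gamma\in[1,2]$ and $0\le c<c_\gamma$. For every sufficiently large $k$ there is a normalized monotone submodular $f$ for which the greedy run is unique and
\[
g(A_k)<\Bigl(1-\frac1e\Bigr)\OPT-c\,k\,\epsilon_{\lfloor\gamma k\rfloor}(f).
\]
\end{theorem}

Taking $\gamma=1$ and $c=1/e$ refutes the printed curvature bound. Taking any $\gamma<2$ and $c=1/e$ shows that $2k$ cannot be replaced by $\lfloor\gamma k\rfloor$ in Theorem~\ref{thm:main}. Taking $\gamma=2$ shows that the coefficient $1/e$ of $k\epsilon$ in that theorem is best possible. The constructions are in Appendix~B.

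\subsection{Guarantees Under the Original Hypotheses}

\begin{theorem}\label{thm:original}
\leavevmode
\begin{enumerate}
\item[(a)] If $g$ is $\epsilon$-approximately monotone up to size $k$, then $g(A_k)\ge\frac12(\OPT-k\epsilon)$.
\item[(b)] For every $f$, we have $g(A_k)\ge(1-1/e)\OPT-(c_1k+1)\,\epsilon_k(f)$.
\end{enumerate}
\end{theorem}

The factor $1/2$ is best possible by Proposition~\ref{prop:small}, and the coefficient $c_1$ is best possible by Theorem~\ref{thm:lower}. The proof is in Appendix~C.

\section{Conclusion}

The greedy guarantee $(1-1/e)\OPT-k\epsilon/e$ for CSI objectives has a short, self-contained proof once approximate monotonicity is assumed up to size $2k$. It is false when the assumption stops at size $k$. The qualitative message of~\cite{iyer} survives: small restricted curvature $\kappa_k(f)$ does give a near-$(1-1/e)$ guarantee, with a larger additive term.

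\appendix

\section{Appendix A: Proof of the Corrected Guarantee}

\subsection{Proof of Proposition~\ref{prop:basic}}

\begin{proof}
The identities $g(\emptyset)=0$ and $g(A)=g(V\setminus A)$ are immediate. Submodularity of $f$ gives $f(A)+f(V\setminus A)\ge f(V)$, so $g\ge0$. Complementation exchanges unions and intersections, so $A\mapsto f(V\setminus A)$ is submodular, and hence so is $g$. Adding the elements of $X\setminus S$ to $S$ one at a time gives~\eqref{eq:sub}. Finally, $V\setminus X$ is the disjoint union of $V\setminus(X\cup S)$ and $S\setminus X$, so submodularity and symmetry give~\eqref{eq:sym}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curv}}

\begin{proof}
For $|X|<m$, the first term in~\eqref{eq:gain} is at least $f(v)-\epsilon_m(f)$ by~\eqref{eq:curv}. The subtracted term is at most $f(v)$ by submodularity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

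\begin{proof}
We must show that $\OPT-g(A_k)\le(\OPT+k\epsilon)/e$.

Suppose that no greedy gain is negative. For $0\le i<k$, inequalities~\eqref{eq:mono} and~\eqref{eq:sub} give
\[
\OPT-i\epsilon\le g(A^\star\cup A_i)\le g(A_i)+k\delta_{i+1}.
\]
In terms of $R_i=\OPT-g(A_i)+(k-i)\epsilon$, this says $R_i\le k(R_i-R_{i+1})$. Hence $R_k\le(1-1/k)^kR_0\le R_0/e$, which is the claim.

Suppose instead that some greedy gain is negative. Then $g(v\mid A_k)<0$ for all $v\notin A_k$ by submodularity, so $g(A^\star\cup A_k)\le g(A_k)$. By~\eqref{eq:mono} and~\eqref{eq:sym},
\begin{align*}
\OPT&\le g(A^\star\cup A_k)+\epsilon|A_k\setminus A^\star|\le g(A_k)+\epsilon|A_k\setminus A^\star|,\\
\OPT&\le g(A^\star\cup A_k)+g(A_k\setminus A^\star)\le2g(A_k)+\epsilon|A_k\cap A^\star|.
\end{align*}
The sum is $2\OPT\le3g(A_k)+k\epsilon$, that is, $\OPT-g(A_k)\le(\OPT+k\epsilon)/3$. The claim follows because $e<3$.
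\end{proof}

\section{Appendix B: Counterexamples}

A set \emph{cuts} a hyperedge if it contains some but not all of its elements.

\subsection{Proof of Proposition~\ref{prop:small}}

The example is a hypergraph relative of the cut instance in~\cite[Section~3.3]{wan}.

\begin{proof}
Take vertices $a,o_1,o_2$ and edges $\{a,o_1\}$ and $\{a,o_2\}$, each of weight $N$. Add $N$ triples through $o_1$, $N$ triples through $o_2$, and one triple through $a$. Each triple has weight $1$, and its other two vertices are new. Let $f(X)$ be the total weight of the hyperedges that meet $X$. Then $g(X)$ is the total weight of those cut by $X$.

Adding $v$ to $\{u\}$ can remove a hyperedge from the cut only if that hyperedge is $\{u,v\}$. The only such cases have gains $g(o_j\mid a)=0$ and $g(a\mid o_j)=1$. Since also $g(v)\ge0$ for all $v$, the function $g$ is $0$-approximately monotone up to size $2$.

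We have $g(a)=2N+1$ and $g(o_j)=2N$, and every other singleton has value $1$. So greedy first takes $a$, after which the largest gain is $1$. Its value is $2N+2$, whereas $g(\{o_1,o_2\})=4N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb the standard coverage instance on which greedy attains $1-(1-1/k)^k$; compare~\cite{nwf}. The coverage part is carried by hyperedges too large to affect the restricted curvature.

\begin{proof}
\emph{Parameters.}
Let $k\ge2$, $\phi=\phi_\gamma$ and $\alpha=\gamma-e^{\gamma-2}\in[1-1/e,1]$. The function $\phi$ first reaches $1$ at $\alpha$. On $[0,\alpha]$ its derivative $\phi'(t)=1/\min\{1,\gamma-t\}$ is nondecreasing, at most $e$, and $e^2$-Lipschitz.

Put $s=\lfloor\alpha k\rfloor$ and $p_i=\phi(i/k)$ for $0\le i\le s$. Extend this by $p_i=0$ for $i<0$ and $p_i=p_s$ for $i>s$. For $1\le j\le k$ define
\[
\tau_j=k(p_{s-j+1}-p_{s-j}),\qquad
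b_j=25-\frac{b_1+\dots+b_{j-1}}{k}-p_{j-1}.
\]
Then $0\le\tau_j\le e$ and $\sum_{j>i}\tau_j=kp_{s-i}$. Moreover, $\tau_j=0$ for $j>s$, and $\tau_j-\tau_{j+1}\le e^2/k$ for $j<s$. From $b_{j+1}=(1-1/k)b_j-(p_j-p_{j-1})$ and $(1-1/k)^{k-1}\ge1/e$ we get
\[
25\ge b_j\ge25/e-1>8,\qquad b_j-b_{j+1}>8/k>e^2/k.
\]
Thus $b_j$ is strictly decreasing for $1\le j\le k$, and $b_j-\tau_j$ is strictly decreasing for $1\le j\le s$. Finally, put
\[
z=25-\frac{b_1+\dots+b_k+1}{k}=\Bigl(1-\frac1k\Bigr)b_k+p_{k-1}-\frac1k\in(0,25).
\]

\emph{The function.}
Take elements $a_1,\dots,a_k$ and a disjoint set $Q$ of size $k$, and let $B=\{a_1,\dots,a_s\}$. For each $o\in Q$, form a \emph{core} $\{o\}$ of weight $z$ and cores $\{a_j,o\}$ of weight $(b_j-\tau_j)/k$ for $1\le j\le k$. Replace each core by $25$ hyperedges that share its weight equally, each consisting of the core and $2k$ new auxiliary elements. Every hyperedge $H$ then has weight $\omega_H\in(0,1]$. Let $V$ consist of all these elements.

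For $X\subseteq V$, write $x=|X\cap B|$ and $y=|X\cap Q|$, and define
\[
d(X)=yp_x+\sum_{H\subseteq X}\omega_H,\qquad f(X)=d(V)\,|X|-d(X).
\]
The sequence $p_0,\dots,p_s$ is increasing and convex. So the marginals of $d$ lie in $[0,d(V)]$ and are nondecreasing in $X$. Hence $f$ is normalized, monotone and submodular, and
\[
g(X)=d(V)-d(X)-d(V\setminus X)=kp_s-yp_x-(k-y)p_{s-x}+\sum_{H\text{ cut by }X}\omega_H.
\]

\emph{Curvature.}
Let $m=\lfloor\gamma k\rfloor$. Every singleton has $f(v)=d(V)$, so $\epsilon_m(f)$ is the maximum of $d(v\mid X)$ over $|X|<m$ and $v\notin X$. No such set $X+v$ contains a hyperedge. For $v\in Q$ we have $d(v\mid X)=p_x\le1$. For $v\in B$ we have $y\le\min\{k,\gamma k-x-1\}$, so
\[
d(v\mid X)=y(p_{x+1}-p_x)\le\frac yk\,\phi'\Bigl(\frac{x+1}{k}\Bigr)\le1.
\]
For all other $v$ the marginal is zero. Thus $\epsilon_m(f)\le1$.

\emph{The greedy run.}
Let $S=\{a_1,\dots,a_i\}$ with $0\le i<k$. An auxiliary element has gain at most $1$. The other gains are
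\begin{align*}
g(a_j\mid S)&=b_j-\tau_j+\tau_{i+1}&&(i<j\le s),\\
g(a_j\mid S)&=b_j&&(j>\max\{i,s\}),\\
g(o\mid S)&=p_{s-i}-p_i+\frac1k\sum_{j>i}(b_j-\tau_j)+z=b_{i+1}-\frac1k&&(o\in Q).
\end{align*}
The unique best element is therefore $a_{i+1}$, with gain $b_{i+1}$. By induction, $A_i=\{a_1,\dots,a_i\}$ for all $i$.

The quantity $D_i=25k-g(A_i)$ satisfies $D_{i+1}=(1-1/k)D_i+p_i$. Since $p_i=\phi(i/k)+O(1/k)$ uniformly for $0\le i\le k$,
\[
\frac{D_k}{k}=25\Bigl(1-\frac1k\Bigr)^k+\frac1k\sum_{i=0}^{k-1}\Bigl(1-\frac1k\Bigr)^{k-1-i}p_i\ \longrightarrow\ \frac{25}{e}+c_\gamma
\qquad(k\to\infty).
\]
On the other hand, $\OPT\ge g(Q)=kp_s+\sum_j(b_j-\tau_j)+kz=25k-1$. Hence
\[
\Bigl(1-\frac1e\Bigr)\OPT-g(A_k)\ge(c_\gamma-o(1))\,k.
\]
For large $k$ the right side exceeds $ck$, and $ck\ge ck\,\epsilon_m(f)$.
\end{proof}

\section{Appendix C: Proofs Under the Original Hypotheses}

\subsection{Proof of Theorem~\ref{thm:original}(a)}

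We exchange optimal elements for greedy ones, in the manner of~\cite{fnw,oy}, so that no set exceeds size $k$.

\begin{proof}
As $i$ runs from $0$ to $k$, the size of $A^\star\cup A_i$ goes from at most $k$ to at least $k$ in steps of at most one. Choose $h$ such that $X_h=A^\star\cup A_h$ has size $k$. By~\eqref{eq:mono}, $g(X_h)\ge\OPT-h\epsilon$.

For $h<i\le k$, suppose that $X_{i-1}\supseteq A_{i-1}$ has size $k$. Choose $u\in X_{i-1}\setminus A_{i-1}$, taking $u=a_i$ if possible. Put $Y=X_{i-1}-u$ and $X_i=Y+a_i$. Since $A_{i-1}\subseteq Y$ and $|Y|=k-1$,
\[
g(X_{i-1})-g(X_i)=g(u\mid Y)-g(a_i\mid Y)\le\delta_i+\epsilon.
\]
The last set is $X_k=A_k$. Summing over $i$ gives
\[
\OPT-h\epsilon-g(A_k)\le g(A_k)-g(A_h)+(k-h)\epsilon,
\]
and the result follows from $g(A_h)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:original}(b)}

\begin{proof}
Let $\epsilon=\epsilon_k(f)$ and $w(X)=\sum_{v\in X}f(v)$.

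\emph{One greedy step.}
Fix $0\le i<k$, and put $S=A_i$ and $U=A^\star\setminus S$. By submodularity,
\begin{align*}
\sum_{u\in U}f\bigl(u\mid V\setminus(S+u)\bigr)
&\le f(V\setminus S)-f\bigl(V\setminus(S\cup A^\star)\bigr)\\
&\le f(V\setminus S)-f(V\setminus A^\star)+f(S\setminus A^\star).
\end{align*}
With~\eqref{eq:gain}, this gives
\begin{equation}\label{eq:step}
\sum_{u\in U}g(u\mid S)\ge\OPT-g(S)-\Lambda,
\end{equation}
where $\Lambda=f(A^\star)+f(S\setminus A^\star)-f(S)-\sum_{u\in U}f(u\mid S)$. We claim that
\begin{equation}\label{eq:loss}
\Lambda\le k\epsilon\min\Bigl\{1,\ \sum_{j=1}^i\frac1{k-j}\Bigr\}\le k\epsilon\,\phi_1\Bigl(\frac{i+1}{k}\Bigr).
\end{equation}
The second inequality compares the sum with the integral defining $\phi_1$. For the first, we prove the two bounds in the minimum separately.

By~\eqref{eq:curv}, we have $f(S)-f(S\setminus A^\star)\ge w(S\cap A^\star)-\epsilon|S\cap A^\star|$ and $\sum_{u\in U}f(u\mid S)\ge w(U)-\epsilon|U|$. Since $f(A^\star)\le w(A^\star)$, it follows that $\Lambda\le k\epsilon$.

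For the other bound, let $\eta_j=f(a_j)-f(a_j\mid A_{j-1})\in[0,\epsilon]$. Since $f(A^\star)+f(S\setminus A^\star)\le f(U)+w(S)$,
\begin{equation}\label{eq:eta}
\Lambda\le f(U)-\sum_{u\in U}f(u\mid S)+\sum_{j=1}^i\eta_j.
\end{equation}
If $U=\emptyset$, then $\Lambda\le i\epsilon$, which suffices. Otherwise let $r=|U|$. For $0\le j\le i$ and $1\le t\le r$, let $F_j(t)$ be $r/t$ times the average of $f(T\mid A_j)$ over the $t$-element subsets $T$ of $U$. Submodularity gives
\[
\sum_{u\in T}f(T-u\mid A_j)\ge(t-1)f(T\mid A_j).
\]
Averaging over $T$ shows that $F_j$ is nonincreasing; this is Han's inequality~\cite{han}.

Put $t_j=\min\{r,k-j\}$. For $1\le j\le i$ and $T\subseteq U$ with $|T|=t_j$, we have $|A_{j-1}\cup T|<k$. So~\eqref{eq:curv} gives
\[
f(T\mid A_{j-1})-f(T\mid A_j)=f(a_j\mid A_{j-1})-f(a_j\mid A_{j-1}\cup T)\le\epsilon-\eta_j.
\]
Since $1\le r/t_j\le k/(k-j)$, we obtain
\[
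F_{j-1}(t_{j-1})\le F_{j-1}(t_j)\le F_j(t_j)+\frac{k\epsilon}{k-j}-\eta_j.
\]
Sum over $j$, and use $F_0(t_0)=f(U)$ and $F_i(t_i)\le F_i(1)=\sum_{u\in U}f(u\mid S)$. Together with~\eqref{eq:eta}, this proves~\eqref{eq:loss}.

\emph{The case $\delta_k\ge0$.}
The left side of~\eqref{eq:step} is at most $k\delta_{i+1}$. Hence, for $1\le j\le k$,
\[
\OPT-g(A_j)\le\Bigl(1-\frac1k\Bigr)\bigl(\OPT-g(A_{j-1})\bigr)+\epsilon\,\phi_1(j/k).
\]
The function $e^{x-1}\phi_1(x)$ increases from $0$ to $1$ on $[0,1]$, so iterating gives
\[
\OPT-g(A_k)\le\frac{\OPT}{e}+\epsilon\sum_{j=1}^ke^{j/k-1}\phi_1(j/k)\le\frac{\OPT}{e}+(c_1k+1)\epsilon.
\]

\emph{The case $\delta_k<0$.}
All gains at $S=A_{k-1}$ are negative, so~\eqref{eq:step} and~\eqref{eq:loss} give $g(S)\ge\OPT-k\epsilon$. Next choose $X\in\{A^\star,V\setminus A^\star\}$ with $|S\cap X|\le k/2$. By~\eqref{eq:sym}, \eqref{eq:sub} and Theorem~\ref{thm:curv},
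\[
\OPT=g(X)\le g(X\cup S)+g(S\setminus X)\le2g(S)+k\epsilon/2,
\]
so $g(S)\ge\OPT/2-k\epsilon/4$. Averaging these two lower bounds with weights $1-2/e$ and $2/e$ gives
\[
g(S)\ge\Bigl(1-\frac1e\Bigr)\OPT-\Bigl(1-\frac{3}{2e}\Bigr)k\epsilon.
\]
Since $1-3/(2e)<0.45<c_1$ and $g(A_k)\ge g(S)-\epsilon$, the result follows.
\end{proof}

\end{document}
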